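# Tight Limits of Pairwise Gaussian Masking in Private Federated Learning with Correlated Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL), clients can obtain differential privacy (DP) against an untrusted server by adding Gaussian masks that mostly cancel in the aggregate. The LightDP-FL scheme of Hong, Lin and Duan shares each noise term between at most two clients and tunes it to the number of stragglers. However, clients that depend on common infrastructure straggle together. We determine how much accuracy pairwise sharing gives up when the law of the straggler set is known. We consider one upload with additive Gaussian masks, require privacy even if all uploads arrive, and measure the mean squared error of the survivors' sum. Without colluders, pairwise sharing is exactly optimal under independent failures on any tree. If instead one row and one column of a square grid of $N$ clients fail, every pairwise scheme has error $\Omega(\sqrt N)$. Terms shared by four clients then give error $O(1)$, with the same upload size and up to $\sqrt N/2$ colluders. Finally, without colluders, the largest possible loss from limiting each term to $s$ clients is a factor $\Theta\big(N/(s\ln(eN/s))\big)$, for every $2\le s\le N$.

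## I. Introduction

### A. Background and Motivations

An FL server needs only the sum of the clients' parameters. Independent local noise protects each client, but the variance of the sum then grows linearly with the number of clients. Negatively correlated noise avoids this growth, until stragglers leave part of it uncanceled.

Hong, Lin and Duan [1] address stragglers with LightDP-FL. Each client adds an individual Gaussian term and one signed term shared with each peer. The terms are small enough that the server can leave the uncanceled ones in the aggregate, so no recovery round is needed. Two choices restrict this design.

- **Straggler information.** The variances are made equal across clients and tuned to the distribution of the *number* of stragglers. This ignores which clients fail together, for example because they share a relay or a carrier.
- **Pairwise sharing.** No term is known to more than two clients. This restriction remains even if all variances are tuned separately, as the general privacy analysis of [1] allows.

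We therefore ask: *how far can the best pairwise scheme be from the best correlated Gaussian noise, and how many clients must share a term to close the gap?*

### B. Contributions

We call the largest number of clients that share a term the *width* of a scheme. All results concern one upload with additive Gaussian masks, a known straggler law, and a server that may see every upload. Errors are in units of the variance that a trusted server's Gaussian mechanism would add.

1. **One hierarchy.** Suppose the nodes of a tree fail independently, with arbitrary probabilities. Without colluders, width two is exactly optimal (Proposition 1).
2. **Crossing failure domains.** Suppose the clients form a grid $[m]^k$, and $f\le m/2$ random values of each attribute fail. For fixed $k$ and at most $m/2$ colluders, the optimal error at width $s$ is $\Theta(f^jm^{k-j})$, where $j=\min\{k,\lfloor\log_2s\rfloor\}$ (Proposition 2). In particular, triples improve on pairs by at most a constant factor.
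3. **All straggler laws.** Without colluders, the worst-case loss at width $2\le s\le N$ is $\Theta(N/(s\ln(eN/s)))$ (Proposition 3). The separating example also tolerates a small constant fraction of colluders.

**Table I. Pairwise masks compared with wider masks.** Here $\gamma>0$ is an absolute constant.

| Straggler law | Colluders | Best pairwise error | Wider masks |
|---|---|---|---|
| Independent failures on a tree | $0$ | optimal | no gain |
| One row and one column of a grid | $\le\sqrt N/2$ | $\ge\sqrt N-2$ | $\le32$ at width $4$ |
| Law of Proposition 3(b), $s=2$ | $\le\gamma N$ | $\ge N/8$ | $O(\log N)$ at width $O(\log N)$ |

In the last row, plain local noise has error $N/2$. Every tuning of LightDP-FL thus gains at most a factor of four over local noise, although a gain of order $N/\log N$ is available.

Section II reviews earlier work, and Section III sets up the model. Section IV gives our scheme for the grid, Section V states the results, and Section VI concludes. The proofs are in the appendices.

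## II. Related Work

### A. Correlated Noise for Private Aggregation

**Pairwise masks.** Individual and pairwise Gaussian terms also underlie GOPA [2] and DECOR [3]. The closest optimality result is that of Vithana et al. [4]. Without collusion, they show that a symmetric covariance is optimal against the worst straggler set of bounded size. We allow an arbitrary law on straggler sets.

**General masks.** Rodio et al. [5] optimize an unrestricted covariance for decentralized learning and report empirical gains over pairwise noise. Pathegama et al. [6] approach the central error under pure DP without stragglers, and leave efficient generation of the correlations open. Groups of clients appear in fault-tolerant aggregation [7] and in perfectly secure summation [8]. We know of no earlier tight bounds on straggler error as a function of width.

### B. Optimal Gaussian Mechanisms and Sparse Factorizations

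**Unrestricted width.** Without colluders or a width limit, our problem is an instance of the matrix mechanism. Lemma 2 is its known duality [9], [10], which we reprove in the form we need. Tensor-product strategies are standard in that literature [11].

**Bounded width.** Our width corresponds to the factor width of Boman et al. [12]. Blekherman et al. [13] used restricted isometries to separate sparse from full semidefinite constraints, and our worst-case example uses the same idea. Our matching upper bound combines restricted invertibility, applied to DP in [9], with a packing argument from compressed sensing [14].

**Other tools.** Proposition 1 rests on classical facts about ultrametric matrices [15] and square roots of M-matrices [16]. The powers of two in Proposition 2 parallel the minimum support of null designs [17].

## III. System Model and Problem Statement

### A. System Model

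We study one training round with clients $[N]=\{1,\dots,N\}$. Client $i$ holds a parameter $\omega_i\in\mathbb R^d$ with $\ell_2$-sensitivity $\Delta$ to a change of one record. Coordinates are masked independently and identically, so we describe one of them.

A *scheme* is a finite list $\mathcal V$ of vectors in $\mathbb R^N$. Each $v\in\mathcal V$ has an independent term $g_v\sim\mathcal N(0,1)$, known to the clients in the support of $v$. Terms expanded from shared seeds are treated as truly random, as in [1]. Client $i$ uploads
$$\tilde\omega_i=\omega_i+\sum_{v\in\mathcal V}v_ig_v .\tag{1}$$
The *width* is the largest support size, and the noise covariance is $\Sigma=\sum_v vv^\top$.

LightDP-FL uses the vectors $\sigma_ie_i$ and $\sigma_{ij}(e_i-e_j)$. Its covariances are exactly the symmetric matrices with nonpositive off-diagonal entries and nonnegative row sums. We call these matrices *Laplacian*.

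The set $A$ of non-stragglers has a known law and is independent of the noise. The server estimates $\sum_{i\in A}\omega_i$ by $\sum_{i\in A}\tilde\omega_i$. With $M=\mathbb E[\mathbf 1_A\mathbf 1_A^\top]$, the mean squared error is
$$\operatorname{tr}(M\Sigma)=\sum_{v\in\mathcal V}v^\top Mv.\tag{2}$$
The objective in [1] is the error of the average. It is proportional to (2) when $|A|$ is constant, as in our grid model.

### B. Attack Model

The semi-honest server colludes with an unknown set $T$ of at most $\bar C$ clients and learns every term they hold. The remaining noise has covariance
$$\Sigma_T=\sum_{v:\ \operatorname{supp}(v)\cap T=\emptyset}vv^\top .$$
We require $(\varepsilon,\delta)$-DP, with $0<\delta<1$, for every client outside $T$. As in [1], the guarantee must also hold when nobody straggles, so the adversary sees all uploads.

### C. Problem Statement

Let $\sigma^2$ be the least variance at which the scalar Gaussian mechanism with sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP. We choose units so that $\sigma=1$.

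**Definition 1.** For a given law and $\bar C$, let $E_s$ be the infimum of (2) over private schemes of width at most $s$. Let $E_{\rm Light}$ be the infimum over private LightDP-FL schemes with arbitrary $\sigma_i$ and $\sigma_{ij}$.

When $\bar C=0$, the value $E_N$ is the optimum over all Gaussian covariances. Our task is to compare $E_{\rm Light}$, $E_s$ and $E_N$.

## IV. The Proposed Box-Masking Scheme

**Definition 2 (Grid law).** The clients are the points of $[m]^k$, where $m\ge4$. Fix an integer $1\le f\le m/2$. Independently for each of the $k$ attributes, a uniformly random set of $f$ values fails. A client straggles if any of its values fails.

### A. Generation of Shared Noise

Let $\theta=2/(m+1)$. In $\mathbb R^m$, let $\mathcal P$ consist of all vectors $\sqrt\theta\,e_x$ and all vectors $\sqrt\theta\,(e_x-e_y)$ with $x<y$. Let $\mathcal U$ consist of the unit vectors $e_x$. For $0\le j\le k$, *box masking of order $j$* uses all vectors
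$$\sqrt2\;v^{(1)}\otimes\cdots\otimes v^{(k)},\qquad v^{(1)},\dots,v^{(j)}\in\mathcal P,\quad v^{(j+1)},\dots,v^{(k)}\in\mathcal U.$$
Its width is $2^j$.

For $j=k=2$, the only terms outside the LightDP-FL family sit on the four corners of a rectangle, with alternating signs. Such a term still cancels when a whole row or a whole column is lost. Its seed can be distributed once, at setup, under the existing pairwise keys.

### B. Local Parameter Updates

Each client uploads (1). It holds $m^j\le N$ terms, compared with $N$ in LightDP-FL. The upload size is unchanged, and noise generation costs no more per round.

### C. Global Aggregation

The server adds the uploads it receives. The set $A$ is a product of $k$ sets of size $m-f$, so the error factorizes. In each of the first $j$ factors, exactly $m-f$ individual vectors and $f(m-f)$ pair vectors remain uncanceled. The error is therefore
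$$2\big[\theta(m-f)(f+1)\big]^j(m-f)^{k-j}\le 2\,(2f+2)^j\,m^{k-j}.\tag{3}$$

## V. Theoretical Analysis

### A. Privacy Analysis

We use an exact privacy condition, so our lower bounds cover every valid calibration.

**Lemma 1.** A scheme is private if and only if $\Sigma_T\succeq e_ie_i^\top$ for all $|T|\le\bar C$ and all $i\notin T$.

*Proof:* See Appendix A.

For $\bar C=0$, the condition says that $\Sigma\succ0$ and $(\Sigma^{-1})_{ii}\le1$ for all $i$. We call such a $\Sigma$ *feasible*.

Call a vector *$s$-sparse* if it has at most $s$ nonzero entries. Every private scheme has $\sum_v\|v\|^2=\operatorname{tr}\Sigma\ge N$. Hence, for every $\bar C$ and $\kappa\ge0$,
$$v^\top Mv\ge\kappa\|v\|^2\text{ for all $s$-sparse }v\quad\Longrightarrow\quad E_s\ge\kappa N.\tag{4}$$

### B. Noise Covariance Optimization

For $w\in\mathbb R_{\ge0}^N$, put $W=\operatorname{diag}(w)$ and $\Phi_M(w)=\|M^{1/2}W^{1/2}\|_*$, where $\|\cdot\|_*$ is the sum of singular values.

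**Lemma 2.** Let $\bar C=0$, and let $M$ be any positive semidefinite matrix.

(a) Every feasible $\Sigma$ satisfies $\Phi_M(w)^2\le\operatorname{tr}(M\Sigma)\sum_iw_i$.

(b) $E_N$ is the maximum of $\Phi_M(w)^2$ over probability vectors $w$.

(c) If $M\succ0$, a maximizer $w$ is strictly positive, and an optimal covariance is
$$\Sigma_*=\Phi_M(w)\,W^{1/2}K^{1/2}W^{1/2},\qquad K=W^{-1/2}M^{-1}W^{-1/2}.$$

**Lemma 3.** For every straggler law and every $\bar C$, we have $E_2\le E_{\rm Light}\le2E_2$.

*Proof:* See Appendix A for both lemmas.

### C. Hierarchical Stragglers

A law is *hierarchical* if it arises as follows. The clients sit at nodes of a rooted tree, and each node $\nu$ works independently with probability $q_\nu>0$. A client survives if its node and all ancestors work. Let $p_i$ be the probability that client $i$ survives.

A star gives independent stragglers with unequal rates. A path gives clients ordered by speed and cut off by a random deadline.

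**Proposition 1.** Let $\bar C=0$.

(a) Every hierarchical law has $E_2=E_N$, and hence $E_{\rm Light}\le2E_N$.

(b) Suppose also that the clients occupy distinct nodes and that $q_\nu<1$ at all non-root nodes. Then $E_N$ is attained by taking LightDP-FL masks with suitable variances and dividing client $i$'s mask by $p_i$.

(c) If the client set is a product of $k$ sets and $A=A_1\times\cdots\times A_k$ with independent hierarchical factors, then $E_{2^k}=E_N$.

*Proof:* See Appendix B.

The division by $p_i$ makes each pairwise term cancel in expectation over the stragglers. If all $p_i$ in (b) are equal, LightDP-FL with unequal variances is itself optimal.

### D. Crossing Failure Domains

**Proposition 2.** Consider the grid law with $\bar C\le m/2$. Let $s\ge1$ and $j=\min\{k,\lfloor\log_2s\rfloor\}$. Box masking of order $j$ is private, and
$$c_k\,f^jm^{k-j}\le E_s\le2\,(2f+2)^jm^{k-j},$$
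where $c_k>0$ depends only on $k$.

*Proof:* See Appendix C, which also proves the claims in the next example.

**Example 1.** Let $k=2$ and $f=1$, so that one row and one column fail.

- **Impact of width.** Every pairwise scheme has error at least $m-2$. Box masking of order two has error below $32$. For a million clients, the bounds are $998$ and $32$.
- **Impact of colluders.** The restriction $\bar C=O(m)$ is necessary. If $\bar C\ge m-1$, schemes of every width have error at least $m-2$.

### E. Arbitrary Straggler Laws

**Proposition 3.** There are absolute constants $c,\gamma>0$ with the following property. Let $2\le s\le N$ and $\ell=s\ln(eN/s)$.

(a) If $\bar C=0$, every straggler law satisfies $E_s\le c\,(N/\ell)\,E_N$.

(b) There is a law under which each client survives with probability $1/2$ and the following holds for all $\bar C\le\gamma N$. We have $E_s\ge N/8$, while some private scheme of width at most $c\ell$ has error at most $c\ell$.

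*Proof:* See Appendices D and E.

By Lemma 3, the largest possible value of $E_{\rm Light}/E_N$ without colluders is thus $\Theta(N/\log N)$. The wider scheme in (b) is an existence result. Unlike box masking, it may use very many terms of large variance.

## VI. Conclusion

For one-upload Gaussian masking, the value of sharing a term among more than two clients depends on how failures overlap. Without colluders, it is nil under a single hierarchy, polynomial under two crossing failure domains, and of order $N/\log N$ at most. The optimum for general laws with colluders remains open, as does the effect of non-Gaussian masks or several uploads.

## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** After subtracting the terms it knows, the adversary sees a Gaussian with covariance $\Sigma_T\otimes I_d$. Changing a record of client $i$ shifts the mean by $e_i\otimes u$, with $\|u\|=\Delta$ in the worst case.

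If $e_i$ is outside the range of $\Sigma_T$, the two laws have disjoint supports and privacy fails. Otherwise, whitening gives two standard Gaussians at distance $\Delta(e_i^\top\Sigma_T^+e_i)^{1/2}$, where $^+$ denotes the pseudoinverse. Since $\sigma=1$, privacy holds exactly when $e_i^\top\Sigma_T^+e_i\le1$. Together with the range condition, this is equivalent to $\Sigma_T\succeq e_ie_i^\top$. ∎

**Lemma 2.** Part (a) follows from
$$\|M^{1/2}W^{1/2}\|_*\le\|M^{1/2}\Sigma^{1/2}\|_F\,\|\Sigma^{-1/2}W^{1/2}\|_F .$$

Now let $M\succ0$, $u_i=M^{1/2}e_i$ and $H=\sum_iw_iu_iu_i^\top$. Then $\Phi:=\Phi_M(w)=\operatorname{tr}H^{1/2}$. Take a maximizer $w$.

Suppose $w_i=0$. For $0<t\le1/2$, the matrix $(1-t)H+tu_iu_i^\top$ dominates both $(1-t)H$ and $t(H+u_iu_i^\top)$. The latter has larger rank than $H$. Moving mass $t$ to $i$ therefore gains $\Omega(\sqrt t)$ from a new eigenvalue and loses only $O(t)$, a contradiction.

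So $w>0$, and the partial derivatives $\frac12u_i^\top H^{-1/2}u_i$ are all equal. Averaging them with weights $w_i$ gives $u_i^\top H^{-1/2}u_i=\Phi$. Hence
$$\Sigma_*=\Phi M^{-1/2}H^{1/2}M^{-1/2}$$
has $(\Sigma_*^{-1})_{ii}=1$ and $\operatorname{tr}(M\Sigma_*)=\Phi^2$. It is optimal by (a).

Moreover, $\Sigma_*M\Sigma_*=\Phi^2W$. The positive definite matrix $Y=\Phi^{-1}W^{-1/2}\Sigma_*W^{-1/2}$ thus satisfies $YK^{-1}Y=I$, so $Y=K^{1/2}$. This proves (b) and (c) for $M\succ0$. For singular $M$, apply (b) to $M+\eta I\succeq M$, let $\eta\to0$, and use (a). ∎

**Lemma 3.** The first inequality is immediate. For the second, split each vector with two nonzero entries as $v=v'+v''$.

- If $v=ae_i+be_j$ with $ab>0$, take $v'=ae_i$ and $v''=be_j$.
- Otherwise, up to sign, $v=ae_i-be_j$ with $a\ge b>0$. Take $v'=b(e_i-e_j)$ and $v''=(a-b)e_i$.

Replace $v$ by $\sqrt2v'$ and $\sqrt2v''$, and merge parallel vectors. The result is a LightDP-FL scheme. It is private because supports do not grow and $vv^\top\preceq2v'v'^\top+2v''v''^\top$. In both cases $\langle\mathbf 1_A,v'\rangle\langle\mathbf 1_A,v''\rangle\ge0$ for every $A$, so the error at most doubles. ∎

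## Appendix B: Proof of Proposition 1

**Part (b).** Let $p_\nu$ be the probability that $\nu$ and all its ancestors work. Let $i\wedge j$ be the lowest common ancestor of clients $i$ and $j$. Then
$$M=PUP,\qquad P=\operatorname{diag}(p_i),\qquad U_{ij}=1/p_{i\wedge j}.$$

We first show that $U^{-1}$ exists and is Laplacian. Consider a centered Gaussian walk $(X_\nu)$ down the tree. The root has variance $1/p_{\rm root}$, and the step into $\nu$ has variance $1/p_\nu-1/p_{{\rm parent}(\nu)}>0$. Its covariance on the clients is $U$.

The quadratic form in its density is a positive combination of $X_{\rm root}^2$ and the terms $(X_\nu-X_{{\rm parent}(\nu)})^2$. Its precision matrix $L$ is therefore positive definite and Laplacian. Marginalizing out a node $\nu$ replaces the entries $L_{ab}$ and row sums $r_a$ by
$$L_{ab}-L_{a\nu}L_{\nu b}/L_{\nu\nu},\qquad r_a-L_{a\nu}r_\nu/L_{\nu\nu}.$$
Both sign conditions are preserved. Removing all nodes without clients proves the claim.

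It follows that the matrix $K$ of Lemma 2 has nonpositive off-diagonal entries. Also, $h=W^{1/2}P\mathbf 1$ satisfies
$$Kh=W^{-1/2}P^{-1}U^{-1}\mathbf 1\ge0 .$$
Both properties pass to the square root, through Bochner's subordination formula
$$K^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(I-e^{-tK})\,t^{-3/2}\,dt .$$
Indeed, writing $e^{-tK}=e^{-at}e^{t(aI-K)}$ with $a$ large shows that $e^{-tK}$ is entrywise nonnegative. So $I-e^{-tK}$ has nonpositive off-diagonal entries, and
$$(I-e^{-tK})h=\int_0^te^{-uK}Kh\,du\ge0 .$$

Consequently $P\Sigma_*P$ has nonpositive off-diagonal entries, and its vector of row sums is $\Phi_M(w)PW^{1/2}K^{1/2}h\ge0$. It is thus a LightDP-FL covariance. Dividing its $i$th mask by $p_i$ gives $\Sigma_*$ at width two.

**Part (a).** Move each client to a new leaf below its node, working with probability $1-\eta$. Merge every non-root node with $q_\nu=1$ into its parent. Part (b) applies to the new law, whose matrix is
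$$M_\eta=(1-\eta)^2M+\eta(1-\eta)\operatorname{diag}(M)\succeq(1-\eta)^2M .$$
Hence $(1-\eta)^2E_2(M)\le E_2(M_\eta)=E_N(M_\eta)$. By Lemma 2(b), the right side tends to $E_N(M)$ as $\eta\to0$.

**Part (c).** Here $M=\bigotimes_aM_a$. The tensor product of private width-two schemes is private and has width at most $2^k$, and the errors multiply. So $E_{2^k}(M)\le\prod_aE_N(M_a)$. Since $\Phi$ is multiplicative on product weights, Lemma 2(b) gives $\prod_aE_N(M_a)\le E_N(M)$. ∎

## Appendix C: Proof of Proposition 2 and Example 1

**Privacy.** Fix $T$ and $i\notin T$. Each colluder differs from $i$ in some attribute. Delete the colluder's value of that attribute. This leaves a box that contains $i$, avoids $T$, and has side lengths $m_a=m-t_a$ with $\sum_at_a\le m/2$.

The terms supported in the box have covariance $2\bigotimes_a\Gamma_a$ there. Here $\Gamma_a=I$ for $a>j$, while for $a\le j$,
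$$\Gamma_a=\theta\big((m_a+1)I-\mathbf 1\mathbf 1^\top\big),\qquad\Gamma_a^{-1}=\frac{I+\mathbf 1\mathbf 1^\top}{\theta(m_a+1)} .$$
Each diagonal entry of the inverse covariance is
$$\frac12\prod_{a\le j}\Big(1-\frac{t_a}{m+1}\Big)^{-1}\le\frac12\Big(1-\frac{\sum_at_a}{m+1}\Big)^{-1}\le1 .$$
Thus $\Sigma_T\succeq e_ie_i^\top$. Lemma 1 and (3) give the upper bound.

**Lower bound.** We have $M=(\alpha I+\beta\mathbf 1\mathbf 1^\top)^{\otimes k}$, where
$$\alpha=\frac{f(m-f)}{m(m-1)}\ge\frac f{2m},\qquad\beta=\frac{(m-f)(m-f-1)}{m(m-1)}\ge\frac16 .$$
For $J\subseteq[k]$, let $v_J$ be the marginal of $v$ obtained by summing out the attributes outside $J$. Expanding the product gives
$$v^\top Mv=\sum_{J\subseteq[k]}\alpha^{|J|}\beta^{k-|J|}\|v_J\|^2.\tag{5}$$
If $j=k$, the term $J=[k]$ and (4) suffice. Otherwise, an $s$-sparse $v$ has fewer than $2^{j+1}\le2^k$ nonzero entries.

Any nonempty set of fewer than $2^{j+1}$ points has a point that is singled out by at most $j$ of its attribute values. To see this, choose an attribute that is not constant on the set, and keep the points with its rarest occurring value. This at least halves the set, so one point remains after at most $j$ steps.

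We can therefore order the support as $x_1,x_2,\dots$ so that each $x_r$ is singled out from all later points in this way. Let $\eta$ be the largest absolute entry of any $v_J$ with $|J|\le j$. One of these entries equals $v(x_r)$ plus some earlier values. Hence
$$|v(x_r)|\le\eta+\sum_{r'<r}|v(x_{r'})| .$$
By induction $|v(x_r)|\le2^{r-1}\eta$, so $\|v\|^2\le4^{2^k}\eta^2$. Now (5) gives
$$v^\top Mv\ge(f/2m)^j\,6^{-k}\,4^{-2^k}\|v\|^2 ,$$
and (4) completes the proof.

**Example 1.** Here $\alpha\beta N=m-2$. Two distinct clients differ in some attribute, so (5) gives $v^\top Mv\ge\alpha\beta\|v\|^2$ for every 2-sparse $v$. By (4), $E_2\ge m-2$. The upper bound is (3).

Now let $\bar C\ge m-1$. Say that $i$ is *alone* in $v$ if it is the only support point of $v$ in its row. Lemma 1, with $T$ the rest of that row, gives $\sum_{v:\,i\text{ alone}}v_i^2\ge1$. The row marginal in (5) gives $v^\top Mv\ge\alpha\beta\sum_{i\text{ alone}}v_i^2$. Summing over $v$ shows that the error is at least $\alpha\beta N$. ∎

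## Appendix D: Proof of Proposition 3(a)

We use three published results.

- **Restricted invertibility** [18]. If $y_1,\dots,y_R\in\mathbb R^n$ satisfy $\sum_ay_ay_a^\top=I$, then some $\lfloor n/4\rfloor$ of them have Gram matrix $\succeq\frac n{4R}I$.
- **Set packing** [14, Lemma 10.12]. For integers $1\le h<n$, an $n$-set has at least $(n/4h)^{h/2}$ subsets of size $h$ whose pairwise intersections have size less than $h/2$.
- **Sudakov's inequality** [19]. If $Y_1,\dots,Y_R$ are centered and jointly Gaussian with $\mathbb E(Y_a-Y_b)^2\ge\rho^2$ for all $a\ne b$, then $\mathbb E\max_aY_a\ge c_0\rho\sqrt{\ln R}$ for an absolute $c_0>0$.

Fix any feasible $\Sigma$ and put $V=\operatorname{tr}(M\Sigma)$. It suffices to show that $E_s=O(NV/\ell)$.

**Step 1: Duality.** The value $E_s$ is the infimum of $\operatorname{tr}(M\Gamma)$ subject to $\Gamma\succeq e_ie_i^\top$ for all $i$. Here $\Gamma$ ranges over the convex cone generated by $vv^\top$ with $v$ $s$-sparse.

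The point $\Gamma=2I$ satisfies the constraints strictly. Lagrange duality therefore gives matrices $X_i\succeq0$ such that, with $M'=\sum_iX_i$,
$$E_s=\sum_i(X_i)_{ii}+\inf_\Gamma\operatorname{tr}\big((M-M')\Gamma\big).$$
The last infimum is over the whole cone and is finite, so it is zero. Thus
$$v^\top M'v\le v^\top Mv\quad\text{for all $s$-sparse }v.\tag{6}$$
Every feasible $\Gamma$, of any width, has $\operatorname{tr}(M'\Gamma)\ge\sum_i(X_i)_{ii}=E_s$. By Lemma 2(b), $E_s\le\max_w\Phi_{M'}(w)^2$.

Fix a probability vector $w$. By continuity, we may assume that it is rational. Put $u_i=M'^{1/2}e_i$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\sum_iw_iu_iu_i^\top$, with orthonormal eigenvectors $\xi_a$. We must bound $\Phi_{M'}(w)=\sum_n\sqrt{\lambda_n}$.

Whenever $\lambda_n>0$, define
$$\varphi_i^{(n)}=\big(\langle u_i,\xi_a\rangle/\sqrt{\lambda_a}\big)_{a\le n},\qquad\text{so that}\quad\sum_iw_i\varphi_i^{(n)}\varphi_i^{(n)\top}=I_n.$$

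**Step 2: The first $s$ eigenvalues.** We claim that
$$\sum_{n\le s}\sqrt{\lambda_n}\le\sqrt{3V}.\tag{7}$$
Let $r$ be the number of positive eigenvalues among the first $s$, and assume $r\ge1$. Write $\varphi_i=\varphi_i^{(r)}$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

Draw $i_1,\dots,i_r$ independently with probabilities $w_i(1+\|\varphi_i\|^2/r)/2$. Set
$$t_a=\frac2{r+\|\varphi_{i_a}\|^2},\qquad Z=\sum_{a=1}^rt_a\varphi_{i_a}\varphi_{i_a}^\top .$$
Then $\mathbb E\sum_at_a=1$ and $\mathbb EZ=I$. Independence and $t_a\|\varphi_{i_a}\|^2\le2$ give $\mathbb EZ^2\preceq3I$.

For $y\ge0$ we have $2\sqrt y-3y+y^2=\sqrt y(1-\sqrt y)^2(2+\sqrt y)\ge0$. Applying this to the eigenvalues of $Z/3$ yields
$$\mathbb EZ^{1/2}\succeq\sqrt3\;\mathbb E\big[Z/2-Z^2/18\big]\succeq I/\sqrt3 .$$

Let $w'=\sum_at_ae_{i_a}$. Then $\Phi_{M'}(w')$ is the nuclear norm of the matrix with columns $\sqrt{t_a}\,u_{i_a}$. Projecting these columns onto $\xi_1,\dots,\xi_r$ gives
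$$\Phi_{M'}(w')\ge\|\Lambda^{1/2}Z^{1/2}\|_*\ge\operatorname{tr}(\Lambda^{1/2}Z^{1/2}).$$
Since $w'$ is $s$-sparse, (6) and Lemma 2(a) give
$$\Phi_{M'}(w')\le\Phi_M(w')\le\Big(V\sum_at_a\Big)^{1/2}.$$
Taking expectations and using Jensen's inequality proves (7).

**Step 3: The later eigenvalues.** We claim that for $n\ge64s$,
$$\lambda_n=O\Big(\frac V{ns\ln(en/s)}\Big).\tag{8}$$
Assume $\lambda_n>0$. Write $w_i=R_i/R$ with integers $R_i,R$. Apply restricted invertibility to the list containing $R_i$ copies of $\varphi_i^{(n)}/\sqrt R$ for each $i$.

The selected vectors are linearly independent, so they belong to distinct clients. We obtain a set $J$ of $\lfloor n/4\rfloor\ge n/5$ clients such that every $v$ supported in $J$ satisfies
$$v^\top M'v\ge\lambda_n\Big\|\sum_iv_i\varphi_i^{(n)}\Big\|^2\ge\frac{n\lambda_n}4\|v\|^2.\tag{9}$$

Apply set packing to $J$ with $h=\lfloor s/2\rfloor\ge s/3$. This gives at least $(n/10s)^{h/2}$ subsets. On each subset, choose a sign vector $y$ with $y^\top\Sigma^{-1}y\le h$. One exists because, for uniformly random signs, the expectation is a sum of $h$ diagonal entries of $\Sigma^{-1}$.

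Let $G\sim\mathcal N(0,M)$. By Cauchy–Schwarz, $\langle y,G\rangle\le(h\,G^\top\Sigma G)^{1/2}$, so $\mathbb E\max_y\langle y,G\rangle\le\sqrt{hV}$. Sudakov's inequality now gives two of the chosen vectors whose difference $v$ satisfies
$$v^\top Mv\le\frac{2V}{c_0^2\ln(n/10s)}\le\frac{6V}{c_0^2\ln(en/s)} .$$
This $v$ is $s$-sparse and supported in $J$, and the intersection bound gives $\|v\|^2\ge h$. Combining with (6) and (9) proves (8).

**Step 4: Summation.** By (7) and monotonicity, the terms with $n\le64s$ contribute at most $64\sqrt{3V}$. This is $O(\sqrt{NV/\ell})$ because $\ell\le N$.

For $s\le n\le N$,
$$\ln(eN/s)\le\ln(en/s)\ln(eN/n)\le2\sqrt{N/n}\,\ln(en/s).$$
By (8), the remaining terms contribute
$$O\big(\sqrt{V/\ell}\big)\,N^{1/4}\sum_{n\le N}n^{-3/4}=O\big(\sqrt{NV/\ell}\big).$$
Hence $E_s=O(NV/\ell)$. ∎

## Appendix E: Proof of Proposition 3(b)

We use two facts about independent uniform signs. The constants $c_1,c_2,c_3>0$ are absolute.

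- **Restricted isometry** [14, Theorem 9.2]. If $B$ is a $D\times N$ sign matrix with $D\ge c_1\ell$, then with probability at least $3/4$, every $s$-sparse $v$ has $\|Bv\|^2\ge D\|v\|^2/2$.
- **Least singular value** [20, Theorem 5.39]. For $n\ge r$ and $t\ge0$, an $n\times r$ sign matrix has least singular value at least $\sqrt n-c_2\sqrt r-t$, except with probability at most $2e^{-c_3t^2}$.

**The law and the lower bound.** Take $D=\lceil c_1\ell\rceil$ and a matrix $B$ with the first property. Choose a row $a$ and a sign $\tau$ uniformly, and let $A=\{i:B_{ai}=\tau\}$. Each client survives with probability $1/2$, and
$$v^\top Mv=\tfrac14\big(\langle\mathbf 1,v\rangle^2+\|Bv\|^2/D\big).\tag{10}$$
By (4), $E_s\ge N/8$.

**The wider scheme.** If $D+1>\gamma N$, independent local noise already has error $N/2=O(\ell)$. So assume $D+1\le\gamma N$, which also forces $N\ge1/\gamma$.

Let $b_i\in\mathbb R^{D+1}$ be column $i$ of $B$ with an entry $1$ appended. Multiplying each $b_i$ by an independent sign makes it a uniform sign vector and leaves $b_ib_i^\top$ unchanged.

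Apply the second fact with $t=\sqrt N/8$ to the complement of each set of $\lfloor\gamma N\rfloor$ clients. There are at most $(e/\gamma)^{\gamma N}$ such sets. For a small enough absolute $\gamma$, a union bound shows that with probability at least $3/4$,
$$\sum_{i\notin T}b_ib_i^\top\succeq\frac N4I\qquad\text{for all }|T|\le\gamma N.\tag{11}$$
We choose $B$ to satisfy (11) as well.

Give each client an individual term of variance $\zeta=5(D+1)/N$. For each minimal linearly dependent set of the $b_i$, take a vector $v$ with that support and $\sum_iv_ib_i=0$, and add $\rho v$ to the scheme. The scale $\rho$ is chosen below.

The width is at most $D+2$. By (10), the shared terms cause no error. The total error is thus $\zeta N/2=5(D+1)/2$.

Fix $T$ with $|T|\le\gamma N$. The minimal dependencies that avoid $T$ span all dependencies among $(b_i)_{i\notin T}$. As $\rho\to\infty$, the inverse of $\Sigma_T$ on the honest coordinates therefore tends to $\zeta^{-1}$ times the projection onto the orthogonal complement of these dependencies. By (11), the $i$th diagonal entry of this limit is
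$$\zeta^{-1}\,b_i^\top\Big(\sum_{a\notin T}b_ab_a^\top\Big)^{-1}b_i\le\frac{4(D+1)}{\zeta N}=\frac45 .$$
There are finitely many pairs $(T,i)$, so some finite $\rho$ makes all these entries at most $1$. The scheme is then private by Lemma 1. ∎
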